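# A GLIVENKO–CANTELLI COMPARISON THEOREM FOR EMPIRICAL MEASURES OF DEPENDENT RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

For an adapted sequence in a separable metric space, consider the dual-bounded-Lipschitz distance from the empirical measure to the average of the one-step conditional distributions. We compare it with its mean value for independent variables having those distributions. Almost surely, for large $n$, each is at most a constant times $s\log^2(8+1/s)$, where $s$ is the other plus $(n^{-1}\log n)^{1/2}$. Tightness is not assumed. Thus dependence can neither produce nor prevent convergence to zero. Examples show that one logarithm is needed, that the exponent of the Prohorov distance can be halved, and that the comparison fails for distribution functions.

*AMS Subj. Class.:* 60F15, 60B10, 60G42

*Keywords:* empirical measure, tangent sequences, decoupling, bounded Lipschitz metric, Prohorov metric

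## 1. The theorem

Throughout, $(S,d)$ is a separable metric space and $X_1,X_2,\ldots$ are $S$-valued random variables adapted to a filtration $(\mathcal F_t)_{t\ge0}$. We assume only that $X_t$ has a regular conditional distribution $P_t$ given $\mathcal F_{t-1}$, as it does when $S$ is complete. Put

$$\mathbb P_n=\frac1n\sum_{t\le n}\delta_{X_t},\qquad \bar P_n=\frac1n\sum_{t\le n}P_t .$$

Writing $\sigma f$ for $\int f\,d\sigma$ and $\|f\|_{\rm L}$ for the Lipschitz constant of $f$, define

$$\beta(P,Q)=\sup\{|Pf-Qf|:\|f\|_\infty+\|f\|_{\rm L}\le1\},$$

$$\rho(P,Q)=\inf\{\varepsilon>0:P(F)\le Q(F^\varepsilon)+\varepsilon\text{ for all Borel }F\},$$

where $F^\varepsilon$ is the open $\varepsilon$-neighbourhood of $F$. These metrics satisfy [2, Ch. 11]

$$\rho^2/4\le\beta\le2\rho. \tag{1}$$

For independent variables, Wellner [11] proved that $\beta_n\equiv\beta(\mathbb P_n,\bar P_n)\to0$ a.s. if $\{\bar P_n\}$ is tight. His examples show that without tightness convergence may hold or fail. In the i.i.d. case, upper and lower bounds on the rate are given by Dudley [1] and Weed and Bach [10].

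When the variables are dependent, each $P_t$ may be chosen in the light of the errors made so far. One might expect this freedom to rescue convergence in some cases and spoil it in others. We show that it does neither.

An adapted sequence $Y_1,Y_2,\ldots$ is *tangent* to $(X_t)$ if $Y_t$ also has conditional distribution $P_t$ given $\mathcal F_{t-1}$. Denote its empirical measure by $\mathbb Q_n$. The main example is the *decoupled* sequence [4]. It is obtained on an enlarged space by taking the $Y_t$ conditionally independent given $\mathcal F_\infty$, with distributions $P_t$, and adjoining $Y_1,\ldots,Y_t$ to $\mathcal F_t$. For this sequence let

$$b_n=\int\beta\Big(\frac1n\sum_{t\le n}\delta_{y_t},\bar P_n\Big)P_1(dy_1)\cdots P_n(dy_n).$$

Thus $b_n$ is the mean distance in Wellner's setting, evaluated at the distributions that actually occurred. Finally, set

$$\varepsilon_n=(n^{-1}\log n)^{1/2},\qquad \Psi(s)=s\log^2(8+1/s).$$

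The letter $C$ denotes absolute constants, which may change from line to line.

**Theorem 1.** *If $(X_t)$ and $(Y_t)$ are tangent and $n\ge2$, then with probability at least $1-Cn^{-2}$,*

$$\beta(\mathbb P_n,\bar P_n)\le C\,\Psi\big(\beta(\mathbb Q_n,\bar P_n)+\varepsilon_n\big). \tag{2}$$

**Corollary 1.** *Almost surely, for all large $n$,*

$$\beta_n\le C\,\Psi(b_n+\varepsilon_n),\qquad b_n\le C\,\Psi(\beta_n+\varepsilon_n). \tag{3}$$

*Hence the events $\{\beta_n\to0\}$, $\{\rho(\mathbb P_n,\bar P_n)\to0\}$ and $\{b_n\to0\}$ differ by null sets. So do $\{\beta_n\le n^{-\alpha+o(1)}\}$ and $\{b_n\le n^{-\alpha+o(1)}\}$, for $0<\alpha\le\frac12$. Moreover, for any tangent sequence, almost surely for all large $n$,*

$$\rho(\mathbb P_n,\bar P_n)\le C\,\Psi\big(\rho(\mathbb Q_n,\bar P_n)+\varepsilon_n\big)^{1/2}. \tag{4}$$

The second inequality in (3) is a lower bound valid for every process. The proof begins with lower bounds of this kind.

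Fix $n\ge2$ and a dense sequence $D$ in $S$. Replace $d$ by $\min(d,1)$, and for signed measures of total mass zero put $\|\sigma\|=\sup\{\sigma f:\|f\|_{\rm L}\le1\}$. Then $\|P-Q\|$ is within a factor 2 of the original $\beta(P,Q)$. Let

$$\mu_t=\sum_{i\le t}(\delta_{X_i}-P_i),\qquad \nu_t=\sum_{i\le t}(\delta_{Y_i}-P_i),\qquad W=\|\nu_n\|+(n\log n)^{1/2}.$$

Write $B(x,r)$ for the open ball, $\phi_{x,r}=(1-d(x,\cdot)/r)_+$, and $P_t^2=P_t\otimes P_t$.

We use two inequalities for a martingale $N$ with $N_0=0$. If its increments are bounded by 2, Azuma's inequality gives

$$\mathbf P\{|N_n|>8(n\log n)^{1/2}\}\le2n^{-8}. \tag{5}$$

If they are bounded by $c$, and $\langle N\rangle_n$ is the sum of their conditional variances, Freedman's inequality [3] gives, for $u,v>0$,

$$\mathbf P\{N_n\ge(2vu)^{1/2}+cu,\ \langle N\rangle_n\le v\}\le e^{-u}. \tag{6}$$

Let $0<r\le1$. Let $\lambda_1,\ldots,\lambda_n$ be random measures with $\lambda_t$ measurable with respect to $\mathcal F_{t-1}$, and put $\Lambda_t=\sum_{i\le t}\lambda_i$. Call this sequence *$(r,M)$-thin* if

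(a) $\lambda_t(F)\le P_t^2\{(x,y):x\in F,\ d(x,y)>r\}$ for all $t$ and all Borel $F$;

(b) $\Lambda_n(B(x,r))\le M$ for all $x$.

**Lemma 1.** *For an $(r,1)$-thin sequence, $\Lambda_n(S)\le CW/r$ outside an event of probability at most $4n^{-8}$.*

**Proof.** Let $s=r/3$ and $\phi_x=\phi_{x,s}$. We construct sets $\emptyset=A_0\subset A_1\subset\cdots$. At time $t$, run through $D$ in order. Add $z$ whenever $|\nu_t\phi_z|\ge\frac15$ and $z$ is at distance at least $2s$ from all points already chosen, and give it the sign $\sigma_z$ of $\nu_t\phi_z$. The balls $B(z,s)$ so obtained are disjoint, so each $A_t$ is finite.

The function $g_t=\sum_{z\in A_t}\sigma_z\phi_z$ satisfies $|g_t|\le1$ and $\|g_t\|_{\rm L}\le1/s$. Summing the increments of $\nu_tg_t$ gives

$$\|\nu_n\|/s\ge\nu_ng_n\ge\tfrac15|A_n|+\sum_{t\le n}\big(g_{t-1}(Y_t)-P_tg_{t-1}\big).$$

By (5), $|A_n|\le CW/r$ except with probability $2n^{-8}$.

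Let $U_t=\{x:d(x,A_{t-1})>2s\}$ and $p_t=\mathbf P(A_t\ne A_{t-1}\mid\mathcal F_{t-1})$. By construction and continuity, $|\nu_{t-1}\phi_x|\le\frac15$ on $U_t$. If $A_t=A_{t-1}$, then also $|\nu_t\phi_x|\le\frac15$ on $U_t$. Therefore a point is added at time $t$ whenever

$$|\phi_x(Y_t)-P_t\phi_x|\ge\tfrac12\quad\text{for some }x\in U_t .$$

If $P_t\phi_x\le\frac12$ throughout $U_t$, this happens when $Y_t\in U_t$ (take $x=Y_t$). Then $\lambda_t(U_t)\le P_t(U_t)\le p_t$.

Otherwise $P_t\phi_a>\frac12$ for some $a\in U_t$, and it happens when $Y_t\notin B(a,s)$. Two points more than $r$ apart cannot both lie in $B(a,s)$. So (a) gives $\lambda_t(S)\le2P_t(B(a,s)^c)\le2p_t$.

In both cases $\lambda_t(U_t)\le2p_t$. The complement of $U_t$ is covered by the balls $B(z,r)$ with $z\in A_n$, so (b) gives

$$\Lambda_n(S)\le|A_n|+2\sum_{t\le n}p_t .$$

Finally, (5) shows that $\sum p_t\le|A_n|+8W$ except with probability $2n^{-8}$. ∎

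**Lemma 2.** *For an $(r,M)$-thin sequence with $M\ge1$,*

$$\Lambda_n(S)\le CWM^{1/2}/r$$

*outside an event of probability at most $C(1+\log M)n^{-8}$.*

**Proof.** Put $h=M^{1/2}$ and $\phi_x=\phi_{x,r}$. We first estimate

$$G=\sum_{t\le n}\int\Lambda_t(B(y,r/4))\,\lambda_t(dy)=\sum_{i\le t\le n}\int\lambda_t(B(x,r/4))\,\lambda_i(dx).$$

Fix $x\in S$ and $1\le i\le n$. Let $R_t=\nu_t\phi_x$ and $\xi_t=R_t-R_{t-1}$, and let $v_t$ be the variance of $\phi_x$ under $P_t$. Let $\tau$ be the first $t\ge i-1$ with $|R_t|\ge h$, and put $T=\min(\tau,n)$. Then

$$|R_n|\ge|R_T|+\sum_{\tau<t\le n}\operatorname{sgn}(R_\tau)\,\xi_t,\qquad |R_T|\ge\frac h2\,1_{\{\tau\le n\}}+\frac{R_T^2-R_{i-1}^2}{4h}.$$

The second inequality is immediate if $T=i-1$. Otherwise it follows from $|R_T|\le h+1\le2h$. For $t\ge i$ define the martingale differences

$$\zeta_t(i,x)=\begin{cases}(2R_{t-1}\xi_t+\xi_t^2-v_t)/(4h),&t\le\tau,\\ \operatorname{sgn}(R_\tau)\,\xi_t,&t>\tau.\end{cases}$$

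Expanding $R_T^2-R_{i-1}^2$, and treating the cases $\tau\le n$ and $\tau>n$ separately, we obtain

$$|\nu_n\phi_x|\ge\frac1{4h}\min\Big(M,\sum_{t=i}^nv_t\Big)+\sum_{t=i}^n\zeta_t(i,x). \tag{7}$$

Each of $|\xi_t|$, $\xi_t^2$ and $v_t$ is at most $\phi_x(Y_t)+P_t\phi_x$. Hence so is $|\zeta_t(i,x)|$.

If $y\in B(x,r/4)$ and $d(y,y')>r$, then $\phi_x(y)-\phi_x(y')\ge\frac12$. By (a), therefore,

$$v_t=\tfrac12\int(\phi_x(y)-\phi_x(y'))^2\,dP_t^2\ge\tfrac18\lambda_t(B(x,r/4)).$$

Together with (b), this shows that the minimum in (7) is at least $\frac18\sum_{t=i}^n\lambda_t(B(x,r/4))$.

Integrate (7) against $\lambda_i(dx)/M$ and sum over $i$. The left side becomes $\nu_nf$, where

$$f=\frac1M\int\operatorname{sgn}(\nu_n\phi_x)\,\phi_x\,\Lambda_n(dx).$$

Only centres $x\in B(y,r)\cup B(y',r)$ contribute to $f(y)-f(y')$, so (b) gives $\|f\|_{\rm L}\le2/r$. The last sum in (7) becomes the value at time $n$ of a martingale $N$ with increments

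$$\frac1M\sum_{i\le t}\int\zeta_t(i,x)\,\lambda_i(dx).$$

These are bounded by 2, because $\int\phi_x(y)\Lambda_n(dx)\le M$ for every $y$. Thus, except with probability $2n^{-8}$,

$$\frac{G}{32M^{3/2}}\le\frac2r\|\nu_n\|+|N_n|\le\frac{CW}r. \tag{8}$$

Now let $\lambda'_t$ be the restriction of $\lambda_t$ to the set

$$\{y:\Lambda_t(B(y,r/4))\le M/256\}.$$

We claim that this sequence is $(r/8,M/256)$-thin. Condition (a) is inherited. For (b), take a ball $B$ of radius $r/8$, and let $t$ be the last index with $\lambda'_t(B)>0$, if there is one. Some $y\in B$ belongs to the displayed set, and $B\subset B(y,r/4)$. Hence $\Lambda'_n(B)\le\Lambda_t(B)\le M/256$.

By Markov's inequality and (8),

$$\Lambda_n(S)\le\Lambda'_n(S)+256\,G/M\le\Lambda'_n(S)+CWM^{1/2}/r .$$

Repeat this step with $r_j=8^{-j}r$ and $M_j=256^{-j}M$ until $M_j\le1$. Since $M_j^{1/2}/r_j=2^{-j}M^{1/2}/r$, the added terms form a geometric series. At the last index $M_j>1/256$, so Lemma 1 bounds the remaining mass by $CW/r_j\le16CWM^{1/2}/r$. ∎

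**Proof of Theorem 1.** We use Lemma 2 to control certain nets built from the $P_t$, and then use these nets to bound $\|\mu_n\|$.

*Step 1: the nets.* Let $r$ and $h$ be powers of 2 with $1/n\le r\le1\le h\le n$. We define sets $Z_t=Z_t^{r,h}$ and measures $\lambda_t=\lambda_t^{r,h}$ recursively, starting from $Z_0=\emptyset$. Say that $x$ is *$(r,h)$-covered at time $t$* if $d(x,Z_{t-1})<6r$. Put

$$\lambda_t(F)=P_t^2\{(x,y):x\in F,\ d(x,y)>r,\ x\text{ is not $(r,h)$-covered at time }t\}.$$

To obtain $Z_t$ from $Z_{t-1}$, run through $D$. Add $z$ whenever $\Lambda_t(B(z,2r))\ge h^2$ and $z$ is at distance at least $4r$ from all points already chosen. The balls $B(z,2r)$, $z\in Z_t$, are disjoint, so $|Z_t|\le\Lambda_t(S)/h^2$.

Suppose that $\Lambda_t(B(x,r))\ge h^2$, and take $z\in D\cap B(x,r)$. Then $\Lambda_t(B(z,2r))\ge h^2$, so $d(z,Z_t)<4r$. All of $B(x,r)$ is therefore covered after time $t$ and receives no more mass. It follows that $\Lambda_n(B(x,r))\le h^2+1$ for every $x$, so the sequence is $(r,2h^2)$-thin.

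By Lemma 2 there is an absolute constant $K\ge1$ such that, except with probability $Cn^{-7}$,

$$\Lambda_n^{r,h}(S)\le KWh/r,\qquad |Z_n^{r,h}|\le KW/(rh)\qquad\text{for all these }r,h. \tag{9}$$

*Step 2: the chain.* Fix an integer $L\ge1$ such that $w\equiv2^{-L}n\ge(n\log n)^{1/2}$. Let $\Omega_L$ be the event that (9) holds and $W\le w$. From now on, radii lie in $\{1,\frac12,\ldots,2^{-L}\}$.

The *level* of $x$ at radius $r$ and time $t$ is the largest $h\in\{1,2,4,\ldots,2^L\}$ for which $x$ is $(r,h)$-covered at time $t$. In that case let $\pi_t(x,r)$ be the earliest point of $Z_{t-1}^{r,h}$ within distance $6r$ of $x$. If there is no such $h$, the level is 0 and $\pi_t(x,r)=x$.

Given $f$ with $\|f\|_{\rm L}\le1$, put

$$a_t(x,r)=\lfloor f(\pi_t(x,r))/r\rfloor,\qquad k_{t,r}(x,y)=r\,[a_t(x,r)-a_t(y,r)]\,1_{\{d(x,y)>r\}} .$$

Then $k_{t,1}=0$ and $|k_{t,r}(x,y)-f(x)+f(y)|\le14r$. For $r\le\frac12$ the kernel $g_{t,r}=k_{t,r}-k_{t,2r}$ is antisymmetric, vanishes when $d(x,y)\le r$, and satisfies

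$$g_{t,r}/r\in\{-42,-41,\ldots,42\}. \tag{10}$$

For a pair with $d(x,y)>r$, consider the levels of $x$ and $y$ at those radii $s\in\{r,2r\}$ for which $d(x,y)>s$. Let $E_t^{r,h}$ be the set of pairs for which the least of these levels is $h$. This set is symmetric, is determined by $\mathcal F_{t-1}$, and does not depend on $f$. Since $\mu_nf=\sum_t\int(f(X_t)-f(y))P_t(dy)$,

$$\mu_nf\le14w+\sum_{r\le1/2}\ \sum_hI^{r,h}(f),\qquad I^{r,h}(f)=\sum_{t\le n}\int(g_{t,r}1_{E_t^{r,h}})(X_t,y)\,P_t(dy). \tag{11}$$

The double sum has $L(L+2)$ terms.

On $\Omega_L$ we have

$$\sum_{t\le n}P_t^2(E_t^{r,h})\le6Kw\max(h,1)/r. \tag{12}$$

Indeed, let $h<2^L$ and $h^+=\max(2h,1)$. For a pair in $E_t^{r,h}$ there is an $s\in\{r,2r\}$ with $d(x,y)>s$ such that $x$ or $y$ is not $(s,h^+)$-covered. So the sum is at most $2\Lambda_n^{r,h^+}(S)+2\Lambda_n^{2r,h^+}(S)$, and (9) applies. For $h=2^L$ the sum is at most $n=wh$.

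*Step 3: the links.* We claim that for each $(r,h)$,

$$\sup_{\|f\|_{\rm L}\le1}I^{r,h}(f)\le Cw\quad\text{on }\Omega_L,\text{ outside an event of probability }2n^{-8}. \tag{13}$$

For $h=0$, (10) gives

$$I^{r,0}(f)\le42r\sum_{t\le n}P_t\{y:(X_t,y)\in E_t^{r,0}\}.$$

The compensator of this last sum is the left side of (12). Hence (13) follows from (5).

Let $h\ge1$. On $E_t^{r,h}$,

$$g_{t,r}(x,y)/r=a_t(x,r)-a_t(y,r)-2\,[a_t(x,2r)-a_t(y,2r)]\,1_{\{d(x,y)>2r\}}. \tag{14}$$

Every integer $a_t(\cdot,s)$ that is used here has the form $\lfloor f(z)/s\rfloor$, with $z\in Z_{t-1}^{s,h'}$ and $h'\ge h$. By (10), the residues of these integers modulo 85 determine (14).

Accordingly, a *code* is an assignment of a residue modulo 85 to each triple $(s,h',j)$, where $s\in\{r,2r\}$, $h'$ is a power of 2 in $[h,2^L]$, and $1\le j\le Kw/(sh')$. The triples do not depend on the sample, and their number $m$ is at most $3Kw/(rh)$.

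Given a code, attach the residue for $(s,h',j)$ to the $j$th point selected for the net $Z^{s,h'}$, and attach 0 to later points. Substitute these residues in (14), take the representative in $\{-42,\ldots,42\}$, and multiply by $r$. Extend by zero outside $E_t^{r,h}$. The resulting kernel $\tilde g_t$ is antisymmetric, is bounded by $42r$, and is determined by $\mathcal F_{t-1}$.

By antisymmetry, the variables $\int\tilde g_t(X_t,y)P_t(dy)$ are martingale differences. By (12), on $\Omega_L$ their conditional variances sum to at most $v=6\cdot42^2Krwh$. Apply (6) to each of the $85^m$ codes, with $c=42r$ and $u=m\log85+8\log n$. Because $wh\le n$ and $n\log n\le w^2$,

$$vu\le C(w^2+rwh\log n)\le Cw^2,\qquad cu\le C(w/h+\log n)\le Cw .$$

Thus on $\Omega_L$, outside an event of probability $n^{-8}$, all these martingales are at most $Cw$ at time $n$. On $\Omega_L$, (9) ensures that every $I^{r,h}(f)$ is the value of one of them. This proves (13).

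There are $O(\log^3n)$ choices of $(L,r,h)$. So, except with probability $Cn^{-7}$, (9) holds and $\|\mu_n\|\le CL^22^{-L}n$ for every $L\ge1$ with $2^{-L}n\ge W$. If $W\le n/2$, take the largest such $L$. If $W>n/2$, use $\|\mu_n\|\le n$. In either case

$$\|\mu_n\|\le CW\log^2(8+n/W).$$

Since $\Psi$ is increasing and $\Psi(ks)\le k\Psi(s)$ for $k\ge1$, this gives (2). ∎

**Proof of Corollary 1.** Let $(Y_t)$ be the decoupled sequence. Changing one $Y_t$ changes $\beta(\mathbb Q_n,\bar P_n)$ by at most $2/n$. The bounded differences inequality [6], applied conditionally on $\mathcal F_\infty$, gives

$$\mathbf P\{|\beta(\mathbb Q_n,\bar P_n)-b_n|>3\varepsilon_n\}\le2n^{-9/2}.$$

Tangency is symmetric, so Theorem 1 applies in both directions. The Borel–Cantelli lemma now yields (3), and the assertions about events follow from (3) and (1). Inequality (4) follows from (2), (1) and the Borel–Cantelli lemma. ∎

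By [11], $b_n\to0$ on the event that $\{\bar P_n\}$ is tight, so Wellner's theorem holds on that event for every process. This special case also follows from his proof and the martingale strong law.

The uniform martingale laws of Rakhlin, Sridharan and Tewari [8] concern the worst case over all processes. They require a dimension condition that fails for the bounded Lipschitz ball unless $S$ is totally bounded. Two-sided moment comparisons for all tangent martingale differences characterize UMD Banach spaces [5]. They do not apply here, since already for $S=\mathbb Z$ the norm is equivalent to that of $\ell_1$.

Packing lower bounds and chaining over nets for $\beta$ go back to [1]. The rule in Step 1, which opens a centre once enough uncovered mass has accumulated, is modelled on online facility location [7].

## 2. Remarks and examples

Three examples on the real line limit possible improvements. Example 1 shows that the power 2 of the logarithm in Theorem 1 cannot be replaced by any power below 1. Example 2 shows that the exponent $\frac12$ in (4) is best possible. Example 3 shows that even convergence to zero is not preserved for the supremum distance between distribution functions. We do not know whether one logarithm suffices in (2), or whether the first inequality in (3) needs any.

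The first two examples consist of blocks $q=2,3,\ldots$. Block $q$ has $m_q=2^{q^2}$ rounds, each containing at most $q^2$ variables. Each round takes place in its own interval $[a,a+1]$, with $a$ an even integer. We let $n$ be the time at which block $q$ ends. The earlier blocks then contain $o(m_q/q^2)$ variables, and $\varepsilon_n=o(q^{-2})$. By Chebyshev's inequality and the Borel–Cantelli lemma, the averages over rounds used below are almost surely asymptotic to their means. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Example 1.** In each round, draw uniformly from $\{a,a+1\}$ until the two counts are equal or $q^2$ draws have been made. Let $\tau$ be the number of draws and $\Delta$ the absolute difference of the final counts. Optional stopping gives $\mathbf E\Delta=1$. The return time of simple random walk satisfies $\mathbf P(\tau\ge j)\asymp j^{-1/2}$ for $1\le j\le q^2$, so

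$$\mathbf E\tau\asymp q,\qquad \mathbf E\tau^{1/2}\asymp\log q .$$

(This is the classical example against an $L^1$ square function inequality.)

For measures on $\mathbb Z$, $\beta(P,Q)$ lies between $\frac13\sum_k|P\{k\}-Q\{k\}|$ and $\sum_k|P\{k\}-Q\{k\}|$. A round therefore contributes an amount of order $\Delta$ to $n\beta_n$, and of order $\tau^{1/2}$ to $nb_n$. Since $n\asymp qm_q$, almost surely for large $q$,

$$\beta_n\asymp\frac1q,\qquad b_n\asymp\frac{\log q}q\asymp\beta_n\log\frac1{\beta_n}.$$

Thus dependence can reduce the distance by a full logarithmic factor.

**Example 2.** In each round, first draw two independent variables uniformly from $\{a,a+1/q\}$. If they coincide, let the next $q-1$ variables be $a+j/q^2$, $1\le j<q$. If they differ, let the next $q-1$ variables all equal $a$.

When the first two differ, the empirical and conditional masses of the round agree exactly. When they coincide, the excess unit can be passed along the intermediate points, with no mass moving farther than $q^{-2}$. Hence $\rho(\mathbb P_n,\bar P_n)\le q^{-2}$ for large $q$.

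Now take the decoupled sequence. In a proportion tending to $\frac14$ of the rounds, the first two $X$'s differ and the first two $Y$'s coincide. Let $F$ be the set of points where these coincidences occur. At each such point $n\mathbb Q_n$ exceeds $n\bar P_n$ by 1, and $\bar P_n$ has no other mass at distance less than $1/q$. Since $n\sim(q+1)m_q$, almost surely for large $q$,

$$\mathbb Q_n(F)-\bar P_n(F^{1/q})\ge\frac1{5q}.$$

Consequently

$$\rho(\mathbb Q_n,\bar P_n)\ge\frac1{5q}\ge\tfrac15\,\rho(\mathbb P_n,\bar P_n)^{1/2}.$$

Interchanging the two tangent sequences shows that (4) fails with any exponent greater than $\frac12$.

**Example 3.** This is the familiar bisection construction; compare [8]. Let $J_0=[0,1]$, let $c_t$ be the midpoint of $J_{t-1}$, and let $P_t=\frac12(\delta_{c_t}+\delta_2)$. Take $J_t$ to be the closed right third of $J_{t-1}$ if $X_t=c_t$, and the closed left third otherwise. The common point $x^*$ of the $J_t$ exceeds $c_t$ when $X_t=c_t$, and is smaller than $c_t$ otherwise. Thus

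$$(\mathbb P_n-\bar P_n)(-\infty,x^*]=\frac{\#\{t\le n:X_t=c_t\}}{2n}\to\frac14\quad\text{a.s.}$$

For the decoupled sequence, Shorack's theorem for independent variables [9], applied conditionally, gives

$$\sup_x|(\mathbb Q_n-\bar P_n)(-\infty,x]|\to0\quad\text{a.s.}$$

All the variables lie in $[0,2]$, so compactness does not restore the comparison.
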